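\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem*{propB}{Proposition B1}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Short Proofs for Comonotonic Extrapolation in Regression Discontinuity Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deaner and Kwon (2025) show that comonotonicity identifies causal effects away from the frontier of a multivariate regression discontinuity design, and they derive the limiting distribution of a two-stage estimator. We obtain their identification theorem, in full, from a single sign identity. We then prove asymptotic normality directly, with no comparison between the estimator and an oracle. Given the first stage, the estimator is a weighted average of independent outcomes, and one Taylor expansion suffices. The argument corrects the original variance formula and covers exactly the part of the original bandwidth range on which the result holds.
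\end{abstract}

A sharp regression discontinuity design (RDD) reveals both conditional mean potential outcomes on the frontier between the treated and untreated regions, and only one of them elsewhere. Deaner and Kwon (2025, hereafter DK) assume that the two means order covariate values in the same way. Their main result, Theorem 2, then recovers the missing mean at any point whose observed mean is matched on the frontier. Its statistical counterpart, their Corollary 1, states that an estimate of the missing mean is asymptotically normal. We give self-contained proofs of both, the second in corrected form.

Our proof of the identification theorem takes a few lines, including identification at the frontier. The original argument is also short, and ours uses the same ingredients. The gain there is one of economy, and we claim no new idea for it.

The substantial simplification concerns the limiting distribution, which takes up most of DK's proofs. They prove a central limit theorem for an oracle that knows the first-stage regression function. They then decompose both the oracle and the feasible estimator and bound the differences term by term. We show that the comparison can be skipped. The feasible weights reproduce affine functions of the \emph{estimated} regressor exactly, and they are fixed once we condition on the covariates and the first stage. A law of large numbers for these weights, with no rate of convergence, is all that is needed.

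DK's Corollary 1 cannot be proved exactly as stated. Its variance needs correcting, and on part of its bandwidth range the first stage is not negligible. Appendix B gives counterexamples, and Section 4 lists the regularity conditions that we add. The identification theorem needs no change.

\subsection*{Related Literature}

The identification strategy and the estimator are due to DK, and we know of no proofs of their results other than their own. Identification by continuity goes back to Hahn, Todd and van der Klaauw (2001). For comonotonicity see Schmeidler (1989). Angrist and Rokkanen (2015) extrapolate under a conditional independence assumption instead.

DK's asymptotic argument adapts the expansion of Mammen, Rothe and Schienle (2012) for generated regressors. That paper isolates a smoothed first-stage error and shows how its size depends on the two bandwidths. The same term drives our counterexample. DK observe that their two stages use disjoint observations, and use this to simplify one remainder. We base the whole proof on their observation. In other settings, Wu et al.\ (2026) study local linear regression on a covariate estimated from a separate sample, and Huber and Lee (2026) dispose of a generated index through its uniform error, as we do.

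Conditioning on the design and using polynomial reproduction are textbook techniques (Fan and Gijbels, 1996; Tsybakov, 2009, Section 1.6). Integrals over shrinking neighbourhoods of a frontier appear in DK and in Cattaneo, Titiunik and Yu (2025).

\section{A Simple Demonstration}

Write $m_d(x)=E[Y(d)|X=x]$, and suppose for illustration that $m_0=q(m_1)$ with $q(y)=\alpha+\beta y$ and $\beta>0$. Each frontier point reveals a point on the graph of $q$. At a treated point we observe $m_1$ and can read $m_0$ off this graph.

To estimate the graph, take untreated individuals near the frontier, with outcomes $Y_i=m_0(X_i)+\eta_i$. Their treated neighbours provide estimates $V_i=m_1(X_i)+e_i$. Then $Y_i=q(V_i)+\eta_i-\beta e_i$. A local linear regression of $Y_i$ on $V_i$ has the form $\hat q(y)=\sum_i\ell_iY_i$ and fits straight lines without error, so
\begin{equation}\label{demo}
\hat q(y)-q(y)=\sum_i\ell_i\eta_i-\beta\sum_i\ell_ie_i.
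\end{equation}
The weights do not involve the untreated outcomes. The first sum is therefore conditionally a sum of independent terms. The second is at most of the order of the largest first-stage error. For general $q$, the only additional term comes from its curvature.

\section{Formal Identification Results}

Let $X$ be a covariate vector of any dimension, with support $\X$. We observe $X$, a binary treatment $D$, and $Y=Y(D)$.

\begin{assumption}[Sharp Design and Continuity]\label{a1}
The sets $\X_0$ and $\X_1$ partition $\X$, and $D=d$ when $X\in\X_d$. The functions $m_0$ and $m_1$ are continuous on $\X$.
\end{assumption}

As in DK, conditional means refer to these continuous versions, so that $E[Y|X=x]=m_d(x)$ on $\X_d$. The frontier is $\F=\cl(\operatorname{int}\X_0)\cap\cl(\operatorname{int}\X_1)$. Let $g_d$ be a function on $\X_d\cup\F$ that equals $E[Y|X=x]$ on $\X_d$ and is continuous at each point of $\F$. One exists, namely the restriction of $m_d$.

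\begin{assumption}[Comonotonicity]\label{a2}
For all $x,x'\in\X$,
\[m_0(x)\ge m_0(x')\iff m_1(x)\ge m_1(x').\]
\end{assumption}

\begin{thm}[DK, Theorems 1 and 2]\label{t1}
Under Assumption \ref{a1}, $g_d=m_d$ on $\F$. Let Assumption \ref{a2} hold as well. If $x\in\X_d$ and $x^*\in\F$ satisfy $E[Y|X=x]=g_d(x^*)$, then
\[E[Y(0)|X=x]=g_0(x^*)\quad\text{and}\quad E[Y(1)|X=x]=g_1(x^*).\]
In addition, $g_0(z)\ge g_0(z')\iff g_1(z)\ge g_1(z')$ for all $z,z'\in\F$.
\end{thm}

The proof, in Appendix A, uses Assumption \ref{a2} only for the pair of points being compared. Restricting to pairs that share a subvector of covariates therefore gives DK's Theorem 3, on conditional comonotonicity, at no extra cost.

\section{Estimation}

We describe DK's estimator of the untreated mean. The treated mean is handled by exchanging the labels. Write $g=m_1$. By Assumption \ref{a2}, there is a function $q$ on $g(\X)$ with $m_0=q\circ g$. The target is $q(y)$ at a fixed $y\in g(\F)$, and the data are $n$ i.i.d.\ observations.

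For an untreated individual $i$, let $c_i$ be the covariate vector of the nearest treated individual. Let $J$ be the set of untreated $i$ with $\|X_i-c_i\|\le\varepsilon$. For $i\in J$, fit an affine function to the treated outcomes by least squares with weights $K(\|X_j-c_i\|/h)$, and let $V_i$ be its value at $X_i$. Set
\[e_i=V_i-g(X_i),\qquad U_i=(V_i-y)/b,\qquad N=n\varepsilon b.\]
The estimate $\hat q(y)$ is the intercept in the regression of $Y_i$ on $(1,U_i)$ over $i\in J$, with weights $K(U_i)$. Writing $S_r=N^{-1}\sum_{i\in J}K(U_i)U_i^r$, we have
\begin{equation}\label{weights}
\hat q(y)=\sum_{i\in J}\ell_iY_i,\qquad
\ell_i=\frac{K(U_i)}{N}\,\frac{S_2-S_1U_i}{S_0S_2-S_1^2}.
\end{equation}
Direct substitution gives
\begin{equation}\label{repro}
\sum_{i\in J}\ell_i=1,\qquad\sum_{i\in J}\ell_iU_i=0.
\end{equation}
The proof shows that all of these regressions are nonsingular with probability tending to one. Otherwise the estimate may be defined arbitrarily.

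\section{Asymptotic Analysis}

As in DK's Corollary 1, we now take $X$ to be two-dimensional. Let $\eta=Y-E[Y|X]$ and $\sigma^2(x)=\operatorname{Var}(Y(0)|X=x)$.

\begin{assumption}[Smoothness and Moments]\label{a3}
(i) $\X\subset\mathbb R^2$ is compact, and $X$ has a density $f$ that is continuous and positive on $\X$. (ii) $K$ is a symmetric Lipschitz density with bounded support. (iii) $g$ extends to a $C^2$ function on $\mathbb R^2$, and $q$ is twice differentiable at $y$. (iv) $\eta$ has finite moments of all orders, $E[|\eta|^{2+\delta}|X]$ is bounded for some $\delta>0$, and $\sigma^2$ is continuous.
\end{assumption}

\begin{assumption}[Regular Frontier]\label{a4}
(i) There is an open circular sector such that, for $d=0,1$, every point of $\X_d$ within some fixed distance of $\X_{1-d}$ is the vertex of a congruent sector contained in $\X_d$. (ii) Near each point $z$ of $L=\{z\in\F:g(z)=y\}$, the frontier is a $C^2$ arc with $\X_0$ filling one side and $\X_1$ the other. The derivative $\dot g(z)$ of $g$ along this arc, with respect to arc length, is nonzero.
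\end{assumption}

These conditions add three things to those of DK. The first is continuity of $\sigma^2$. The second is Assumption \ref{a4}(i), a uniform counterpart of their requirement that both regions have volume near the frontier. The third is Assumption \ref{a4}(ii), under which the contour $\{g=y\}$ crosses the frontier transversally at smooth points. DK require $\nabla g\ne0$, which still allows a contour to run along the frontier. If the frontier is a two-sided $C^2$ arc near all but finitely many points, Sard's theorem gives Assumption \ref{a4}(ii) for almost every $y\in g(\F)$. We do not need DK's exponential moment or any derivative of $f$.

The set $L$ is compact and discrete, hence finite. Let $\mu_2=\int u^2K(u)\,du$ and $R(K)=\int K(u)^2\,du$, and define
\[
\lambda_z=\frac{f(z)}{|\dot g(z)|},\qquad
\lambda=\sum_{z\in L}\lambda_z,\qquad
\Omega=\frac{R(K)}{\lambda^2}\sum_{z\in L}\lambda_z\sigma^2(z).
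\]

\begin{thm}[Asymptotic Normality]\label{t2}
Let Assumptions \ref{a1}--\ref{a4} hold. Let $\varepsilon\asymp h\asymp n^{-r_h}$ and $b\asymp n^{-r_b}$, with $0<r_b<\min\{2r_h,\,1/2-r_h\}$. Then
\begin{equation}\label{expansion}
\hat q(y)-q(y)=N^{-1/2}Z_n+\tfrac12b^2q''(y)\mu_2-q'(y)\Delta_n+o_p(b^2),
\end{equation}
where $Z_n\xrightarrow{d}\mathcal N(0,\Omega)$ and $\Delta_n=\sum_{i\in J}\ell_ie_i$. If also
\begin{equation}\label{extra}
r_b>\max\{r_h,\,1-5r_h\},
\end{equation}
then
\begin{equation}\label{clt}
(n\varepsilon b)^{1/2}\Big(\hat q(y)-q(y)-\tfrac12b^2q''(y)\mu_2\Big)\xrightarrow{d}\mathcal N(0,\Omega),
\end{equation}
and the term in $b^2$ may be omitted.
\end{thm}

The expansion \eqref{expansion} holds on the whole of DK's bandwidth range. Appendix B shows that \eqref{clt} can fail at every point of that range excluded by \eqref{extra}. With $r_h=1/6$, the limit \eqref{clt} holds for $1/6<r_b<1/3$, which is the example DK give. Their intermediate Theorems 4--6, which include uniform statements and other dimensions, are neither used nor reproved here.

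\begin{thebibliography}{99}
\bibitem{AR} Angrist, J.~D., \& Rokkanen, M. 2015. Wanna get away? Regression discontinuity estimation of exam school effects away from the cutoff. \emph{Journal of the American Statistical Association}, \textbf{110}, 1331--1344.
\bibitem{CTY} Cattaneo, M.~D., Titiunik, R., \& Yu, R.~R. 2025. Boundary discontinuity designs: Theory and practice. arXiv:2511.06474.
\bibitem{DK} Deaner, B., \& Kwon, S. 2025. Extrapolation in regression discontinuity design using comonotonicity. arXiv:2507.00289.
\bibitem{FG} Fan, J., \& Gijbels, I. 1996. \emph{Local Polynomial Modelling and Its Applications}. Chapman \& Hall.
\bibitem{HTV} Hahn, J., Todd, P., \& van der Klaauw, W. 2001. Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica}, \textbf{69}, 201--209.
\bibitem{HL} Huber, M., \& Lee, Y.-Y. 2026. Informative local average treatment effects using propensity scores. arXiv:2611.25253.
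\bibitem{MRS} Mammen, E., Rothe, C., \& Schienle, M. 2012. Nonparametric regression with nonparametrically generated covariates. \emph{Annals of Statistics}, \textbf{40}, 1132--1170.
\bibitem{S} Schmeidler, D. 1989. Subjective probability and expected utility without additivity. \emph{Econometrica}, \textbf{57}, 571--587.
\bibitem{T} Tsybakov, A.~B. 2009. \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{W} Wu, J., Bonvini, M., Kennedy, E.~H., Brand, J.~E., \& Xie, Y. 2026. On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{t1}]
The function $g_d-m_d$ vanishes on $\X_d$ and is continuous at each point of $\F\subset\cl\X_d$, so it vanishes on $\F$. Assumption \ref{a2}, applied to a pair in both orders, now gives
\[
\sgn\big(m_0(u)-g_0(v)\big)=\sgn\big(m_1(u)-g_1(v)\big)\qquad(u\in\X,\ v\in\F).
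\]
At $(u,v)=(x,x^*)$ one side is zero, so both are. At $(u,v)=(z,z')$ we get the last claim.
\end{proof}

For Theorem \ref{t2} we use Lyapunov's central limit theorem and two classical inequalities for independent centred variables $\xi_j$. Bernstein's inequality states that if $|\xi_j|\le M$ and the variances sum to $v$, then $P(|\sum\xi_j|>a)\le2\exp\{-a^2/(2v+2Ma/3)\}$. The Marcinkiewicz--Zygmund inequality states that $E|\sum\xi_j|^p\le C_pE(\sum\xi_j^2)^{p/2}$ for $p\ge2$. Below, $C$ denotes positive constants that do not depend on $n$.

\begin{proof}[Proof of Theorem \ref{t2}]
\textbf{Step 1: The first stage.} We show that for every $\gamma>0$,
\begin{equation}\label{first}
\bar e:=\max_{i\in J}|e_i|=O_p\big(h^2+n^\gamma(nh^2)^{-1/2}\big).
\end{equation}
In particular $\bar e=o_p(b)$, by the upper bound on $r_b$.

Let $\rho_c(x)=(1,(x-c)'/h)'$, $k_c(x)=K(\|x-c\|/h)$, and
\[G(c)=(nh^2)^{-1}\sum_{j=1}^nD_jk_c(X_j)\rho_c(X_j)\rho_c(X_j)'.\]
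For $c\in\X_1$ within $\varepsilon$ of $\X_0$, the eigenvalues of $EG(c)$ are uniformly bounded above and away from zero. To see this, substitute $x=c+hu$, and for the lower bound integrate only over the sector at $c$. Each entry of $nh^2G(c)$ is a sum of independent bounded terms with total variance $O(nh^2)$. By Bernstein's inequality, a deviation of $G(c)$ from its mean of any fixed size has probability $O(e^{-nh^2/C})$. Conditioning on $X_j=c$ changes only one term, so we can take a union bound over the $n$ possible centres. Hence all $G(c_i)$, $i\in J$, have eigenvalues in $[1/C,C]$ on an event $A$ that depends only on the covariates and has probability tending to one.

On $A$ we have $V_i=\sum_jw_{ij}Y_j$, where
\[w_{ij}=(nh^2)^{-1}D_jk_{c_i}(X_j)\,\rho_{c_i}(X_i)'G(c_i)^{-1}\rho_{c_i}(X_j).\]
Thus $\sum_j|w_{ij}|\le C$ and $\sum_jw_{ij}^2\le C/(nh^2)$. These weights reproduce affine functions and vanish unless $\|X_j-X_i\|\le Ch$, so $|\sum_jw_{ij}g(X_j)-g(X_i)|\le Ch^2$. The Marcinkiewicz--Zygmund inequality, conditionally on the covariates, gives
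\[
E\Big[1_A\max_{i\in J}\Big|\sum_jw_{ij}\eta_j\Big|^p\Big]
\le C_p\,n(nh^2)^{-p/2}E\max_j|\eta_j|^p
\le C_p\,n^2(nh^2)^{-p/2}E|\eta|^p.
\]
Taking $p\ge\max\{2,2/\gamma\}$ proves \eqref{first}.

\medskip\noindent\textbf{Step 2: A law of large numbers.} Let $\phi$ be continuous on $\X$ and let $\psi$ be continuous with compact support. We show that
\begin{equation}\label{lln}
\frac1N\sum_{i\in J}\phi(X_i)\psi(U_i)\xrightarrow{p}\sum_{z\in L}\lambda_z\phi(z)\int\psi(u)\,du.
\end{equation}
First replace $U_i$ by $U_i^\circ=(g(X_i)-y)/b$, and $J$ by the larger set $J^\circ=\{i:D_i=0,\ \dist(X_i,\X_1)\le\varepsilon\}$. This gives a sum of $n$ i.i.d.\ terms. Assumption \ref{a4}(i) implies $\cl\X_0\cap\cl\X_1=\F$, so by compactness all contributing points eventually lie in any given neighbourhood of $L$.

Near $z\in L$, let $t(x)$ be the signed distance to the frontier, which equals $\dist(x,\X_1)$ on $\X_0$. The map $(t,g)$ is $C^1$ with Jacobian determinant $\pm\dot g(z)$ at $z$, so it provides local coordinates. Substituting $t=\varepsilon s$ and $g=y+bu$, with $0<s<1$, shows that the mean tends to the right side of \eqref{lln}. The same substitution shows that the variance is $O(1/N)$, which tends to zero.

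To restore $J$, consider an individual at $t=\varepsilon s$. For large $n$, the $\varepsilon$-ball around this individual contains a sector of radius $(1-s)\varepsilon/2$ lying in $\X_1$. The individual is therefore left out of $J$ with probability at most $(1-(1-s)^2\varepsilon^2/C)^{n-1}\to0$. By dominated convergence in the same integral, $J^\circ\setminus J$ contributes $o(1)$ in $L^1$.

To restore $U_i$, take a continuous, compactly supported $\psi_+\ge0$ that equals one within unit distance of the support of $\psi$. Since $\max_{i\in J}|U_i-U_i^\circ|=\bar e/b=o_p(1)$, we have $|\psi(U_i)-\psi(U_i^\circ)|\le o_p(1)\psi_+(U_i^\circ)$ uniformly over $J$. We have just shown that $N^{-1}\sum_{i\in J}\psi_+(U_i^\circ)=O_p(1)$, and \eqref{lln} follows.

\medskip\noindent\textbf{Step 3: Conditioning.} By \eqref{lln}, $(S_0,S_1,S_2)\xrightarrow{p}(\lambda,0,\lambda\mu_2)$. So \eqref{weights} gives $\ell_i=(1+o_p(1))K(U_i)/(N\lambda)$ uniformly over $J$. The weights are thus nonnegative with probability tending to one, and by \eqref{lln} again,
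\[
\max_i\ell_i=O_p(1/N),\qquad
\sum_i\ell_iU_i^2\xrightarrow{p}\mu_2,\qquad
N\sum_i\ell_i^2\sigma^2(X_i)\xrightarrow{p}\Omega.
\]
Let $\mathcal G$ be generated by all covariates and the treated outcomes. Given $\mathcal G$, the weights are fixed and the $\eta_i$, $i\in J$, are independent and centred with variances $\sigma^2(X_i)$. Put $Z_n=N^{1/2}\sum_i\ell_i\eta_i$. Its Lyapunov sum is at most $C\sum_i|N^{1/2}\ell_i|^{2+\delta}=O_p(N^{-\delta/2})$. Lyapunov's theorem, applied along almost surely convergent subsequences, yields
\begin{equation}\label{cf}
E[e^{\mathrm i\theta Z_n}|\mathcal G]\xrightarrow{p}e^{-\theta^2\Omega/2}\qquad(\theta\in\mathbb R).
\end{equation}
Taking expectations gives $Z_n\xrightarrow{d}\mathcal N(0,\Omega)$.

Finally, $g(X_i)-y=bU_i-e_i$ and $\bar e=o_p(b)$. Uniformly over $i$ with $\ell_i\ne0$, Taylor's theorem gives
\[
Y_i=q(g(X_i))+\eta_i=q(y)+q'(y)(bU_i-e_i)+\tfrac12b^2q''(y)U_i^2+o_p(b^2)+\eta_i.
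\]
Multiply by $\ell_i$, sum, and use \eqref{repro} to obtain \eqref{expansion}. Under \eqref{extra}, both $nh^5b$ and $b/h$ vanish at a polynomial rate. For small $\gamma$, \eqref{first} then gives
\[N\Delta_n^2=O_p(nh^5b+n^{2\gamma}b/h)=o_p(1),\qquad Nb^4=o(nh^5b)=o(1),\]
which proves \eqref{clt} with or without the term in $b^2$.
\end{proof}

\section{Additional Results and Discussion}

The examples here share one design. The covariate $X$ is uniform on $[-1,1]^2$, and a point $x=(x_1,x_2)$ is treated when $x_2\le0$. The outcomes are $Y(0)=Y(1)=g(X)+\eta$, with $\eta$ standard normal and independent of $X$. Thus $q$ is the identity. We take $y=0$ and any kernel allowed by Assumption \ref{a3}. Each choice of $g$ below satisfies both our assumptions and those of DK, and has $\Omega=4R(K)$.

\subsection{The Variance}

Where $\lambda_z$ has the factor $1/|\dot g(z)|$, DK's effective density has $v_1\kappa_d(z)/\|\nabla g(z)\|$. Here $v_1$ is the volume of the unit ball, and $\kappa_d(z)=1/2$ at smooth frontier points. For $g(x)=x_1$ and $g(x)=x_1+x_2$, their variances differ by a factor of $\sqrt2$. By Theorem \ref{t2} the two limits are the same. The relevant derivative is the one along the frontier.

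\subsection{The Bandwidths}

DK's Corollary 1 allows $1/8<r_h<4/15$ and
\begin{equation}\label{range}
\max\Big\{\frac{3r_h}4,\frac{1-5r_h}3\Big\}<r_b<\min\Big\{\frac12-r_h,\ 2r_h,\ 1-3r_h,\ 9r_h-1\Big\}.
\end{equation}
Their Theorem 6 contains a counterpart of $\Delta_n$, but the passage to the corollary drops it. The next result shows that this requires \eqref{extra}.

\begin{propB}
In the design above, let $g(x)=x_1+x_2^2$. If \eqref{range} holds and \eqref{extra} fails, then $N^{1/2}\hat q(0)$ does not converge in distribution to $\mathcal N(0,\Omega')$ for any $\Omega'\le\Omega$.
\end{propB}

DK's variance in this example is $8R(K)/v_1\le\Omega$, so the proposition rules out both their limit and \eqref{clt}.

\section{Proof of Additional Results}

\begin{proof}[Proof of Proposition B1]
By \eqref{demo}, $N^{1/2}\hat q(0)=Z_n-N^{1/2}\Delta_n$. Since $\Delta_n$ is $\mathcal G$-measurable, \eqref{cf} shows that the characteristic function of this variable is
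\[e^{-\theta^2\Omega/2}E\exp(-\mathrm i\theta N^{1/2}\Delta_n)+o(1).\]
A limit $\mathcal N(0,\Omega')$ with $\Omega'\le\Omega$ would force $\Omega'=\Omega$ and $N^{1/2}\Delta_n\xrightarrow{p}0$. We rule out the latter.

Define $\ell_i^\circ$ by \eqref{weights} with $U_i^\circ$ in place of $U_i$ throughout, and let $\Delta_n^\circ=\sum_{i\in J}\ell_i^\circ e_i$. As in Step 3, these weights sum to one and are nonnegative with probability tending to one. Each function $K(u)u^r$ is Lipschitz, and only $O_p(N)$ individuals receive weight, so $\sum_i|\ell_i-\ell_i^\circ|=O_p(\bar e/b)$. By \eqref{first} and \eqref{range}, for small $\gamma$,
\[
N(\Delta_n-\Delta_n^\circ)^2=O_p\Big(\frac{nh^9}b+\frac{n^{4\gamma}}{nh^3b}\Big)=o_p(1).
\]
Given the covariates, $\Delta_n^\circ$ is normal with mean $\sum_i\ell_i^\circ B_i$ and variance $\sum_ja_j^2$, where
\[B_i=\sum_jw_{ij}g(X_j)-g(X_i),\qquad a_j=\sum_i\ell_i^\circ w_{ij}.\]
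It suffices to show that the conditional variance or the conditional mean of $N^{1/2}\Delta_n^\circ$ is bounded away from zero in probability.

\medskip\noindent\textbf{Case $r_b\le r_h$.} Here $h=O(b)$, so $a_j=0$ unless $X_j$ lies in a rectangle $\{|x_1|\le Cb,\ |x_2|\le Ch\}$. This rectangle holds $O_p(N)$ observations. Since $\sum_ja_j=1$, the Cauchy--Schwarz inequality gives $(N\sum_ja_j^2)^{-1}=O_p(1)$.

\medskip\noindent\textbf{Case $r_b\le1-5r_h$.} Here $N^{1/2}h^2$ is bounded away from zero. It is enough to show that, with probability tending to one, $B_i\le-h^2/C$ whenever $\ell_i^\circ\ne0$.

Put $v=x_2/h$. The first stage reproduces $x_1$ exactly, so $-B_i/h^2$ is the residual at $X_i$ from the local linear fit of $v^2$. The Bernstein bound of Step 1 applies equally to third moments. We may therefore replace this fit by its population version, with an error that is $o_p(1)$ uniformly in $i$. The relevant windows lie near the origin and are symmetric in the first coordinate about $c_i$, so that coordinate drops out of the fit.

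The population residual is then a monic quadratic in $v$, orthogonal to $1$ and $v$ under a density on $(-\infty,0)$. It must change sign twice on that half-line, since otherwise its product with some nonzero affine function would have constant sign. It is therefore positive and increasing on $[0,\infty)$. Its value at zero depends only on the second coordinate of $c_i/h$. The dependence is continuous and that coordinate ranges over a compact set, so the value is at least $1/C$. Untreated points have $v>0$, which completes the proof.
\end{proof}

\end{document}
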